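# SMOOTHING A MAXIMUM OF CONVEX FUNCTIONS: THE ROLE OF THE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the maximum of $m$ convex functions, each $M$-Lipschitz with an $L$-Lipschitz gradient on the whole of a finite-dimensional normed space. Beck and Teboulle showed that it is $(\alpha,\beta,K)$-smoothable with $\alpha\beta=M^2\log m$ and $K=L$. We study how far these parameters can be improved. In $\ell_p^n$ with $1\le p\le2$, the best worst-case product with $K=L$ is of order $M^2\min\{n,\log m\}^{2/p-1}$, and explicit approximations attain it within a factor of 7. For $p<2$, any $K<L$ forces a polynomial dependence on $n$. For an arbitrary norm, the best product is determined by the type 2 constant of martingales with $\lfloor\log_2m\rfloor$ steps, up to a factor $O((\log\log m)^2)$, and up to a universal factor when $m\ge2^n$. Consequently, the order $\log m$ can be improved uniformly over the finite-dimensional subspaces of a Banach space if and only if that space is superreflexive.

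**Key words.** nonsmooth convex minimization, smoothable functions, log-sum-exp, infimal convolution, lower bounds, martingale type

**AMS subject classifications.** 90C25, 46B20, 60G42

## 1. Introduction.

Smoothing methods minimize a nonsmooth convex function by running a fast gradient scheme on a differentiable approximation [12]. Beck and Teboulle [4] reduced the analysis of such methods to three numbers. Suppose that for each $\mu>0$ the objective has a convex approximation with error $\beta\mu$ and gradient Lipschitz constant $K+\alpha/\mu$. Then accuracy $\varepsilon$ is reached after

$$\frac{2\sqrt{\alpha\beta\Lambda}}{\varepsilon}+\sqrt{\frac{K\Lambda}{\varepsilon}}\tag{1.1}$$

iterations, where $\Lambda$ is a constant of the scheme [4, Theorem 3.1]. The quality of a smoothing is therefore measured by $\alpha\beta$ and $K$.

The example given in [4] to go beyond the model of [12] is

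$$g(x)=\max\{f_1(x),\dots,f_m(x)\},\tag{1.2}$$

where the $f_i$ are convex and $M$-Lipschitz with $L$-Lipschitz gradients. In every norm, the log-sum-exp approximation of $g$ has parameters $(M^2,\log m,L)$ [4, Proposition 4.1]. For the maximum norm on $\mathbb R^m$, Samakhoana and Grimmer [15] proved that $\log m$ is optimal up to a constant factor. In a Euclidean norm, the Moreau envelope [11] removes the logarithm altogether; see [14] for the optimal Euclidean smoothings of sublinear functions. In $\ell_p^n$ with $1<p<2$, these two constructions give $\alpha\beta=M^2\min\{\log m,\frac12n^{2/p-1}\}$.

We ask how much of the logarithm is necessary in a given normed space $E$. Throughout, the pieces $f_i$ are assumed to be convex and smooth on all of $E$. Let $S_m(E)$ be the best worst-case value of $\alpha\beta/M^2$ with $K=L$, and let $k_m=\lfloor\log_2m\rfloor$. Our first result is that for $1\le p\le2$,

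$$\tfrac12\min\{n,k_m\}^{2/p-1}\le S_m(\ell_p^n)\le\min\left\{\tfrac12n^{2/p-1},\ 3(\log m)^{2/p-1}\right\}.\tag{1.3}$$

For $1<p<2$, both classical bounds can thus be beaten at once by an unbounded factor. The new approximation places a log-sum-exp between two Moreau envelopes, taken in a common diagonal metric that is optimized at each point. We also show that for $p<2$ no dimension-free bound holds with $K<L$.

Our second result concerns all norms. If $T_k(E)$ is the type 2 constant of $E$ for dyadic martingales with $k$ steps, then

$$\tfrac12T_{k_m}(E)^2\le S_m(E)\le C\Big(\sum_{1\le2^j\le k_m}T_{2^j}(E)\Big)^2\tag{1.4}$$

for a universal constant $C$. The two sides differ by a factor $O((\log\log m)^2)$ at most, and by a bounded factor when $T_k$ grows like a positive power of $k$. For $m\ge2^n$, where $n=\dim E$, we show that $S_m(E)$ is of the exact order $T_n(E)^2$.

The link between smoothness and martingale inequalities is due to Pisier [13], and the suprema over martingales that we use follow his construction. For affine pieces, smoothing amounts to finding a strongly convex regularizer on a polytope. Such regularizers correspond to regret bounds in online linear optimization [16, 7], and horizon-free chaining bounds on regret were obtained in [1, 5]. Our proof of (1.4) borrows from [1, 5] the idea of chaining along randomized covers. For affine pieces, nonconstructive estimates close to ours can probably be assembled from these works, although we have not seen them stated. Those works do not give the explicit approximation behind (1.3) or its constants, which are uniform in $p$. Nor do they treat nonlinear pieces, whose gradients may fill the entire dual ball. This is the case in which $K$ matters.

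Section 2 relates smoothability to martingales and proves the lower bound. Section 3 treats the $\ell_p$ norms, and section 4 treats general norms. In section 5 we identify the spaces in which the order $\log m$ can be improved.

### 1.1. Notation.

The space $E$ is a nonzero finite-dimensional real normed space. Its dual $E^*$ has norm $\|\cdot\|_*$ and closed unit ball $B^*$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz from $E$ to $E^*$. The conjugate of $f$ is $f^*$, and $\square$ denotes infimal convolution. For $L>0$, a closed proper convex $f$ is $L$-smooth if and only if $f^*$ is $(1/L)$-strongly convex. For a differentiable convex $f$, this is also equivalent to
$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac L2\|d\|^2\quad\text{for all }x,d;$$
see [3, Chapter 5]. We write $\mathbb E$ for expectation and $\log$ for the natural logarithm, and we always take $m\ge2$.

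## 2. Smoothable functions and martingales.

We first recall the notion introduced in [4] and define the quantity to be estimated.

**Definition 2.1** ([4]). A convex function $g:E\to\mathbb R$ is *$(\alpha,\beta,K)$-smoothable* over a closed convex set $X$ if, for some decomposition $\beta=\beta_1+\beta_2$ and each $\mu>0$, there is a continuously differentiable convex $g_\mu:E\to\mathbb R$ such that, on $X$,

(i) $g-\beta_1\mu\le g_\mu\le g+\beta_2\mu$;

(ii) $\nabla g_\mu$ is $(K+\alpha/\mu)$-Lipschitz.

When $X$ is not mentioned, $X=E$.

**Definition 2.2.** Let $\mathcal F_m(M,L)$ be the class of functions (1.2) whose pieces are convex, $M$-Lipschitz, and $L$-smooth on $E$. Then $S_m(E)$ is the infimum of the numbers $S$ such that, for all $M>0$ and $L\ge0$, every $g\in\mathcal F_m(M,L)$ is $(\alpha,\beta,L)$-smoothable with $\alpha\beta\le SM^2$.

*Remark* 2.1. Suppose that the $f_i$ are convex and $L$-smooth on $E$, but $\|\nabla f_i\|_*\le M$ holds only on $X$. The functions $f_i\,\square\,M\|\cdot\|$ are $M$-Lipschitz and $L$-smooth, and they agree with the $f_i$ on $X$. Hence our upper bounds hold over $X$ in this case too. They do not cover pieces that are smooth only on $X$, which [4] allows.

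**Definition 2.3.** A *tree* is a finite rooted binary tree in which each internal node carries a vector of $E$ and has two children, labeled $+1$ and $-1$. Independent uniform signs $\xi_1,\xi_2,\dots$ determine a path from the root to a leaf. Let $N$ be its length, and let $d_1,\dots,d_N$ be the vectors met along it, called the *steps*. We put
$$Z=\sum_{t=1}^N\xi_td_t,\qquad W=\mathbb E\sum_{t=1}^N\|d_t\|^2 .$$
The constant $T_k=T_k(E)$ is the least $T$ such that $\mathbb E\|Z\|\le T\sqrt W$ for all trees of depth at most $k$.

The steps are *predictable*: $d_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. The trivial tree, with $N=0$, is allowed. The sequence $T_k$ is nondecreasing, and $1\le T_k\le\sqrt k$.

Smoothness will be verified by a local test.

**Lemma 2.1.** *Let $G:E\to\mathbb R$ be convex and let $\Gamma>0$. Suppose that for all $x,d\in E$,*
$$\limsup_{t\downarrow0}\frac{G(x+td)+G(x-td)-2G(x)}{t^2}\le\Gamma\|d\|^2 .$$
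*Then $G$ is $\Gamma$-smooth.*

*Proof.* Let $\varphi(t)=G(x+td)-\frac\Gamma2t^2\|d\|^2$ and $\epsilon>0$. At each point, the small symmetric second differences of $\varphi(t)-\epsilon t^2$ are negative. So this continuous function has no local minimum, even after an affine function is subtracted, and it therefore lies above its chords. Letting $\epsilon\downarrow0$ shows that $\varphi$ is concave.

Since $G$ is convex, it follows that $G$ is differentiable along every line, and hence differentiable. The inequality $\varphi(1)\le\varphi(0)+\varphi'(0)$ is the criterion of section 1.1. □

**Lemma 2.2.** *Let $g:E\to\mathbb R$ be convex and let $\delta,\Gamma,s>0$. Suppose that*
$$\mathbb Eg(x+Z)\le g(x)+\delta+\tfrac\Gamma2W$$
*for all $x$ and all trees whose steps have norm at most $s$. Then there is a convex $\Gamma$-smooth function $G$ with $g\le G\le g+\delta$.*

*Proof.* Let $G(x)$ be the supremum of $\mathbb Eg(x+Z)-\frac\Gamma2W$ over these trees. Then $G$ is convex and $g\le G\le g+\delta$. Joining two trees under a new root that carries $d$, where $\|d\|\le s$, gives
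$$G(x+d)+G(x-d)-2G(x)\le\Gamma\|d\|^2.$$
Now apply Lemma 2.1. □

Conversely, let $g$ be $(\alpha,\beta,K)$-smoothable over $X$. Take a tree whose partial sums, including $0$, lie in $X$. Applying the quadratic upper bound for $g_\mu$ at each step, and then property (i), we get

$$\mathbb Eg(Z)-g(0)\le\beta\mu+\tfrac12\Big(K+\frac\alpha\mu\Big)W\qquad\text{for all }\mu>0.\tag{2.1}$$

This yields the lower bound in (1.4), already for linear pieces and for any $K$.

**Theorem 2.1.** *For every $0<T<T_{k_m}(E)$ there is a maximum $g$ of $m$ linear functionals from $B^*$ with the following property. If $g$ is $(\alpha,\beta,K)$-smoothable over a closed convex neighborhood of $0$, then $\alpha\beta\ge T^2/2$. In particular, $S_m(E)\ge\frac12T_{k_m}(E)^2$.*

*Proof.* Take a tree of depth at most $k_m$ with $\mathbb E\|Z\|\ge T\sqrt W>0$. It has at most $m$ leaves. For each leaf choose a functional in $B^*$ that norms the corresponding value of $Z$, and let $g$ be the maximum of these functionals. Then $g(cZ)=c\|Z\|$ for $c\ge0$.

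Fix $t>0$. For small $\mu$, (2.1) applies to the tree scaled by $t\mu$. Dividing by $\mu$ and letting $\mu\downarrow0$ gives $tT\sqrt W\le\beta+\frac12\alpha t^2W$. The choice $t=T/(\alpha\sqrt W)$ completes the proof. □

## 3. Smoothing in the $\ell_p$ norms.

In this section $E=\ell_p^n$ with $1\le p\le2$. We write $q$ for the conjugate exponent and put
$$\theta=\frac2p-1=1-\frac2q .$$

### 3.1. A log-sum-exp between two envelopes.

Let $1<p<2$ and $g\in\mathcal F_m(M,L)$. Consider the compact convex set of weights
$$\Omega=\Big\{w\in\mathbb R^n_+:\ \sum_jw_j^{1/\theta}\le1\Big\}.$$
For $w\in\Omega$ put $D_w(d)=\sum_jd_j^2/w_j$, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. The function $(w,d)\mapsto D_w(d)$ is convex and lower semicontinuous. The Moreau envelope of $f_i$ in this metric is

$$f_i^w(y)=\min_z\Big\{f_i(z)+\frac{D_w(y-z)}{2\mu}\Big\}=\max_{\|a\|_q\le M}\Big\{\langle a,y\rangle-f_i^*(a)-\frac\mu2\sum_jw_ja_j^2\Big\}.\tag{3.1}$$

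With $\tau=2M^2\mu/\log m$, we define

$$F(w,y)=\tau\log\sum_{i=1}^me^{f_i^w(y)/\tau},\qquad g_\mu(x)=\min_{w\in\Omega,\ y\in\mathbb R^n}\Big\{F(w,y)+\frac{D_w(x-y)}{2\mu}\Big\}.\tag{3.2}$$

The minimization over $w$ gives large weights to the coordinates in which the competing gradients are large. Displacements in those coordinates are absorbed by the outer envelope. In the remaining coordinates the log-sum-exp has little curvature.

**Theorem 3.1.** *Let $1<p<2$ and $g\in\mathcal F_m(M,L)$ on $\ell_p^n$. Then the functions (3.2) satisfy Definition 2.1 with*
$$(\alpha,\beta,K)=\big((\log m)^{2/p-1},\ 3M^2,\ L\big).$$

*Proof.* The maximizer in (3.1) is unique, because $f_i^*$ is strongly convex, or has a one-point domain if $L=0$. The expression being maximized is affine in $(w,y)$. Hence $f_i^w(y)$ is jointly convex and, by Danskin's theorem, jointly differentiable. As a function of $y$ it is $M$-Lipschitz and $L$-smooth.

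It follows that the objective in (3.2) is jointly convex and lower semicontinuous. It is coercive in $y$ because $D_w\ge\|\cdot\|_2^2$. Thus the minimum is attained and $g_\mu$ is convex.

*Accuracy.* Hölder's inequality gives $\sum_jw_ja_j^2\le\|a\|_q^2$ for $w\in\Omega$. By the dual formula in (3.1), each of the two envelopes therefore lowers an $M$-Lipschitz convex function by at most $\mu M^2/2$. Since $\tau\log m=2M^2\mu$, we obtain
$$g-M^2\mu\le g_\mu\le g+2M^2\mu .$$

*The optimal weights.* Fix $x$ and a minimizer $(w,y)$ in (3.2). Put
$$a_i=\nabla f_i^w(y),\qquad\lambda_i=e^{(f_i^w(y)-F(w,y))/\tau},\qquad u=\sum_i\lambda_ia_i,\qquad v_j=\sum_i\lambda_ia_{ij}^2 .$$
Here $\lambda$ is a probability vector. Optimality in $y$ gives $x_j-y_j=\mu w_ju_j$ for all $j$. Let $V_j=v_j+u_j^2$ if $w_j>0$, and $V_j=v_j$ otherwise.

With $y$ fixed, the derivative of the objective in the direction $w'-w$, for $w'\in\Omega$, equals $-\frac\mu2\langle V,w'-w\rangle$. Hence $w$ maximizes $\langle V,\cdot\rangle$ over $\Omega$. Write $\rho_j=w_j^{1/\theta}$. The equality case of Hölder's inequality gives $V_j=\|V\|_{q/2}\,\rho_j^{2/q}$. Moreover,
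$$\|V\|_{q/2}\le\sum_i\lambda_i\|a_i\|_q^2+\|u\|_q^2\le2M^2.$$
Consequently,

$$\sqrt{v_j}\le\sqrt2\,M\rho_j^{1/q},\qquad j=1,\dots,n.\tag{3.3}$$

*Smoothness.* Let $\|d\|_p=1$ and $k=\log m$. Put
$$I=\{j:\ |d_j|^p\le k\rho_j\},\qquad\sigma=\sum_{j\in I}|d_j|^p,$$
and write $d=d'+d''$, with $d'$ supported on $I$ and $d''$ on its complement. For $j\in I$ we have $w_j=\rho_j^\theta\ge k^{-\theta}|d_j|^{2-p}$, so

$$D_w(d')\le k^\theta\sigma.\tag{3.4}$$

For $j\notin I$ we have $|d_j|\rho_j^{1/q}\le k^{-1/q}|d_j|^p$. By Minkowski's inequality and (3.3),

$$\sum_i\lambda_i\langle a_i,d''\rangle^2\le\Big(\sum_{j\notin I}|d_j|\sqrt{v_j}\Big)^2\le2M^2k^{-2/q}(1-\sigma)^2.\tag{3.5}$$

Use $(w,y\pm td'')$ as a candidate in the problem defining $g_\mu(x\pm td)$. Since each $f_i^w$ is $L$-smooth and $\|d''\|_p\le1$,
$$F(w,y\pm td'')\le F(w,y)+\tfrac L2t^2+\tau\log\sum_i\lambda_ie^{\pm t\langle a_i,d''\rangle/\tau}.$$
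We add the two bounds, expand the logarithms to second order in $t$, and bound the resulting variance by the second moment. This gives
$$\limsup_{t\downarrow0}\frac{g_\mu(x+td)+g_\mu(x-td)-2g_\mu(x)}{t^2}\le L+\frac{D_w(d')}\mu+\frac1\tau\sum_i\lambda_i\langle a_i,d''\rangle^2 .$$
By (3.4) and (3.5), the right-hand side is at most
$$L+\frac{k^\theta}\mu\big(\sigma+(1-\sigma)^2\big)\le L+\frac{k^\theta}{\mu}.$$
The result follows from Lemma 2.1. □

The optimized weights play a role similar to Lewis's change of density [10].

### 3.2. Optimality of the parameters.

**Corollary 3.1.** *The inequalities (1.3) hold for all $1\le p\le2$, $n\ge1$, and $m\ge2$. Their outer terms differ by a factor smaller than $7$.*

*Proof.* The tree whose steps are the first $k$ coordinate vectors has $\|Z\|_p=k^{1/p}$ and $W=k$. Taking $k=\min\{n,k_m\}$ and using Theorem 2.1 gives the lower bound.

A function in $\mathcal F_m(M,L)$ is $Mn^{\theta/2}$-Lipschitz for $\|\cdot\|_2$. Its Euclidean Moreau envelope thus has error at most $\mu M^2n^\theta/2$. This envelope is $(1/\mu)$-smooth for $\|\cdot\|_2$, and hence for $\|\cdot\|_p$. That proves the first upper bound, which implies the second when $p=2$. The second bound is Theorem 3.1 for $1<p<2$, and it follows from [4, Proposition 4.1] for $p=1$.

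The last assertion holds because $\log m\le1.1\,k_m$. □

The third parameter cannot be lowered either, even if there is only one distinct piece.

**Proposition 3.1.** *Let $1\le p<2$ and $M,L>0$. The function $g=\frac L2\|\cdot\|_2^2\,\square\,M\|\cdot\|_p$ is convex, $M$-Lipschitz, and $L$-smooth on $\ell_p^n$. If it is $(\alpha,\beta,K)$-smoothable with $K<L$, then*
$$\alpha\beta\ge\tfrac18(1-K/L)^2M^2n^{2/p-1}.$$

*Proof.* The conjugate of $g$ is $\|a\|_2^2/(2L)$ restricted to $\{\|a\|_q\le M\}$. It is $(1/L)$-strongly convex for $\|\cdot\|_q$, which gives the first assertion. This formula also shows that $g(x)=\frac L2\|x\|_2^2$ whenever $L\|x\|_q\le M$.

Take as steps the $n$ coordinate vectors multiplied by $Mn^{-1/q}/L$. Then $W=M^2n^\theta/L^2$ and $g(Z)=LW/2$. Minimizing over $\mu$ in (2.1) gives $(L-K)W/2\le\sqrt{2\alpha\beta W}$, as required. □

In particular, the infimal convolution bound of [4, Corollary 4.1], which has $K=0$, cannot be dimension-free for nonlinear pieces when $p<2$, whatever the kernel.

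*Remark* 3.1. Let $1<p<2$, and let the feasible set lie in an $\ell_p$ ball of radius $R$ about the starting point. Since $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex [2], the scheme of [12] has $\Lambda=O(R^2/(p-1))$. The estimate (1.1) becomes
$$O\left(\frac{R}{\sqrt{p-1}}\Big[\frac{M(\log m)^{1/p-1/2}}{\varepsilon}+\sqrt{\frac L\varepsilon}\,\Big]\right),$$
whereas log-sum-exp gives $(\log m)^{1/2}$ in the first term. This counts evaluations of $\nabla g_\mu$. As with the Moreau envelope, each evaluation is a convex program, so we make no claim about running time.

## 4. Smoothing in a general norm.

### 4.1. An almost smooth substitute for the norm.

The constant $T_k$ controls only short martingales, and it yields smoothness only up to an additive defect. The next two subsections remove this defect in different ways.

**Lemma 4.1.** *Let $k\ge1$ and $\gamma^2=T_k^2/k$. There is a convex $1$-Lipschitz function $U:E\to\mathbb R$ such that, for all $z,d\in E$,*

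$$\|z\|\le U(z)\le\|z\|+2k\gamma^2,\tag{4.1}$$

$$U(z+d)+U(z-d)\le2U(z)+\tfrac14\|d\|^2+4\gamma^2.\tag{4.2}$$

*Proof.* Let $U(z)$ be the supremum, over all trees, of
$$\mathbb E\|z+Z\|-W/8-2\gamma^2\,\mathbb EN .$$
A tree of depth at most $k$ satisfies $\mathbb E\|Z\|\le T_k\sqrt W\le W/8+2k\gamma^2$. Cut a general tree at the depths $k,2k,\dots$ and apply this bound conditionally to each part. A path enters at most $1+N/k$ parts, so
$$\mathbb E\|Z\|\le W/8+2k\gamma^2+2\gamma^2\,\mathbb EN.$$
This gives the upper bound in (4.1), and the trivial tree gives the lower bound. The function $U$ is a finite supremum of convex $1$-Lipschitz functions. Joining two trees under a root that carries $d$ proves (4.2). □

### 4.2. A bound in terms of the number of pieces.

Put
$$J=\lfloor\log_2k_m\rfloor,\qquad A=109\sum_{j=0}^JT_{2^j}(E).$$
The main estimate applies to trees of any depth, although $A$ involves only trees of depth at most $\log_2m$. We have not tried to optimize numerical constants.

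**Proposition 4.1.** *Let $g\in\mathcal F_m(1,L)$, $x\in E$, and $s>0$. For every tree with steps of norm at most $s$, and every $v\ge\max\{W,2^Js^2\}$,*
$$\mathbb Eg(x+Z)-g(x)\le A\sqrt v+\Big(1+\frac{2^{J+2}s}{\sqrt v}\Big)^2\frac{LW}2 .$$

*Proof.* The proof is given in Appendix A. □

**Theorem 4.1.** *Every $g\in\mathcal F_m(M,L)$ is $(2M,A^2M,L)$-smoothable. Consequently, (1.4) holds with $C=2\cdot109^2$, and*
$$\tfrac12T_{k_m}(E)^2\le S_m(E)\le C(1+\log_2k_m)^2\,T_{k_m}(E)^2 .$$

*Proof.* By scaling we may take $M=1$. Given $\mu>0$, choose $s>0$ so small that
$$2^Js^2\le A^2\mu^2\qquad\text{and}\qquad\Big(1+\frac{2^{J+2}s}{A\mu}\Big)^2L\le L+\frac1\mu .$$
Apply Proposition 4.1 with $v=W+A^2\mu^2$. Since $A\sqrt v\le A^2\mu/2+v/(2\mu)$, we obtain
$$\mathbb Eg(x+Z)\le g(x)+A^2\mu+\tfrac12(L+2/\mu)W .$$
Lemma 2.2 provides $g_\mu$. The remaining assertions follow from Theorem 2.1 and the monotonicity of $T_k$. □

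### 4.3. A bound in terms of the dimension.

When there are exponentially many pieces, the gap in (1.4) can be closed by a single infimal convolution kernel. We use the Prékopa–Leindler inequality in the following form. If $u_1,u_2,u_3$ are nonnegative integrable functions with $u_1(a)u_2(b)\le u_3(\frac{a+b}2)^2$ for all $a,b$, then $\int u_1\int u_2\le(\int u_3)^2$.

For strongly convex potentials this inequality is a known route to concentration [6], and the smoothness of the corresponding log-Laplace transforms is studied in [8]. Our observation is that the argument tolerates the defect in (4.2).

**Theorem 4.2.** *Let $n=\dim E$. Every $M$-Lipschitz convex function on $E$ is $(\alpha,\beta,0)$-smoothable, by infimal convolution, with $\alpha\beta\le840M^2T_n(E)^2$. Consequently,*
$$\tfrac12T_n(E)^2\le S_m(E)\le840\,T_n(E)^2\qquad\text{for all }m\ge2^n .$$

*Proof.* Take $U$ and $\gamma$ from Lemma 4.1 with $k=n$, and let $\psi=U^*$. By (4.1), $-2T_n^2\le\psi\le0$ on $B^*$. For $a,b\in B^*$, add the Fenchel inequalities for the pairs $(a,z+d)$ and $(b,z-d)$, use (4.2), and maximize over $z$ and $d$. The result is

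$$\psi(a)+\psi(b)\ge2\psi\big(\tfrac{a+b}2\big)+\|a-b\|_*^2-4\gamma^2.\tag{4.3}$$

Define the convex function
$$\omega(z)=\gamma^2\log\Big(\frac1{\operatorname{vol}B^*}\int_{B^*}e^{(\langle a,z\rangle-\psi(a))/\gamma^2}\,da\Big).$$
Clearly $\omega(0)\le2T_n^2$. Let $a_0\in B^*$ norm $z$. Restricting the integral to $\frac12(a_0+B^*)$ and using Jensen's inequality gives
$$\omega(z)\ge\tfrac12\|z\|-n\gamma^2\log2\ge\tfrac12\|z\|-T_n^2 .$$

Fix $z$ and a unit vector $d$. Let $\nu$ be the probability density on $B^*$ proportional to the integrand, and put $y(a)=\langle a,d\rangle/\gamma$. Then $\nabla^2\omega(z)[d,d]=\operatorname{Var}_\nu y$. With $r=\|a-b\|_*/\gamma$, inequality (4.3) gives
$$e^{y(a)}\nu(a)\,e^{-y(b)}\nu(b)\le e^{r-r^2+4}\,\nu\big(\tfrac{a+b}2\big)^2\le e^{17/4}\,\nu\big(\tfrac{a+b}2\big)^2 .$$
Let $y'$ be an independent copy of $y$. By the Prékopa–Leindler inequality,
$$1+\operatorname{Var}_\nu y\le\mathbb E\cosh(y-y')=\mathbb Ee^y\,\mathbb Ee^{-y}\le e^{17/4}<71 .$$
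Thus $\omega$ is $70$-smooth.

Now let $g$ be convex and $\frac12$-Lipschitz, and put $g_\mu=g\,\square\,\mu\omega(\cdot/\mu)$. The two bounds on $\omega$ give $g-T_n^2\mu\le g_\mu\le g+2T_n^2\mu$. A finite infimal convolution of a convex function with a $\Gamma$-smooth convex kernel is $\Gamma$-smooth [4, Theorem 4.1]. Hence $g$ is $(70,3T_n^2,0)$-smoothable. Scaling by $2M$ proves the first assertion, and Theorem 2.1 gives the lower bound. □

*Remark* 4.1. Theorems 2.1 and 4.2 imply that $T_k(E)\le41\,T_n(E)$ for every $k$. This is a martingale counterpart of the theorem of Tomczak-Jaegermann [17] that $n$ vectors determine the type 2 constant of an $n$-dimensional space up to a universal factor.

### 4.4. Examples.

*Example* 4.1 (martingale type $p$). Suppose that $1<p<2$ and that all trees in $E$ satisfy

$$\mathbb E\|Z\|^p\le B^p\,\mathbb E\sum_t\|d_t\|^p.\tag{4.4}$$

Hölder's inequality gives $T_k\le Bk^{1/p-1/2}$. The sum in (1.4) is then dominated by a geometric one, and
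$$S_m(E)\le C_pB^2(\log m)^{2/p-1},$$
where $C_p$ depends only on $p$. By Corollary 3.1, no smaller exponent is valid for all such spaces.

*Example* 4.2 (Schatten norms). Let $E$ be the space of $n\times n$ matrices with the Schatten $p$-norm, $1<p<2$. The Clarkson–McCarthy inequality $\|x+d\|^p+\|x-d\|^p\le2\|x\|^p+2\|d\|^p$ (see [2]) gives (4.4) with $B=1$. The Moreau envelope in the Frobenius norm gives $S_m(E)\le\frac12n^{2/p-1}$. Trees of diagonal matrices give the lower bound of (1.3). Hence $S_m(E)$ is of order $\min\{n,\log m\}^{2/p-1}$, with constants depending only on $p$.

*Example* 4.3 ($\ell_p^n$ with $2\le p\le\infty$ and $n\ge2$). Here the standard smoothings already have the optimal order. For $2\le r<\infty$, the kernel $\frac12\|\cdot\|_r^2$ is $(r-1)$-smooth for $\|\cdot\|_r$ [2]. Taking $r=\min\{p,2+\log n\}$, or else using log-sum-exp, gives
$$S_m(\ell_p^n)=O(\min\{p,\log n,\log m\}).$$
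For the converse let $k=\lfloor\min\{p,\log_2n,\log_2m\}\rfloor$. Take as steps the $k$ coordinate functions on $\{-1,1\}^k$, viewed as vectors with $2^k$ entries. Then $\|d_t\|_p\le2$ and $\|Z\|_p\ge k$, so Theorem 2.1 gives $S_m(\ell_p^n)\ge k/8$.

## 5. When can the logarithm be improved?

To discuss dimension-free bounds, let $\mathcal X$ be a Banach space, and let $S_m(\mathcal X)$ be the supremum of $S_m(E)$ over its finite-dimensional subspaces. Recall that $\mathcal X$ is superreflexive if and only if it has an equivalent uniformly convex norm. We use two classical facts.

- If $\mathcal X$ is superreflexive, then (4.4) holds in $\mathcal X$ for some $p\in(1,2)$ and $B<\infty$ [13].
- If $\mathcal X$ is not superreflexive, then $\mathcal X^*$ has the finite tree property [9]. That is, there is $\eta>0$ such that, for every $k$, the unit ball of $\mathcal X^*$ contains a martingale $P_t=P_{t-1}+\xi_tb_t$, $1\le t\le k$, with $P_0$ constant, $b_t$ predictable, and $\|b_t\|_*\ge\eta$.

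**Theorem 5.1.** *Let $\mathcal X$ be a Banach space.*

(a) *If $\mathcal X$ is superreflexive, then $S_m(\mathcal X)=O((\log m)^\theta)$ for some $\theta<1$.*

(b) *Otherwise there is $c>0$ such that $c\log m\le S_m(\mathcal X)\le\log m$ for all $m\ge2$.*

*Proof.* Part (a) follows from Example 4.1. The upper bound in (b) is [4, Proposition 4.1]. For the lower bound take $k=k_m$, and choose predictable unit vectors $d_t\in\mathcal X$ with $\langle b_t,d_t\rangle\ge\eta/2$. They form a tree in a finite-dimensional subspace $E$, with $W=k$ and
$$\mathbb E\|Z\|\ge\mathbb E\langle P_k,Z\rangle=\sum_{t=1}^k\mathbb E\langle b_t,d_t\rangle\ge k\eta/2 .$$
By Theorem 2.1, $S_m(E)\ge\eta^2k_m/8$. □

Thus either log-sum-exp has the optimal order, or it can be beaten by a power of $\log m$. We do not know whether, in an arbitrary norm and for $m<2^n$, the sum in (1.4) can be replaced by its last term.

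## Appendix A. Proof of Proposition 4.1.

By translation we take $x=0$. We may assume that $L>0$, since the case $L=0$ follows by letting $L\downarrow0$. After padding with zero steps, all paths have the same length $N$. Let $i^*$ be the first index maximizing $f_i(Z)$, and let $a=\nabla f_{i^*}(Z)$. Then $a\in B^*$ and

$$g(Z)=\sum_t\xi_t\langle a,d_t\rangle-f_{i^*}^*(a).\tag{A.1}$$

The vector $a$ depends on all the signs. We approximate it by processes that become predictable once a short string of integers is specified.

*Step 1: a selection inequality.* Let $\iota$ range over a countable set, with costs $c(\iota)$ satisfying $\sum_\iota e^{-c(\iota)}\le1$. For each $\iota$ let $h_t[\iota]$ be a real predictable process. Then, for every $\lambda>0$ and every index $\iota^*$ depending on the signs,

$$\mathbb E\sum_t\Big(\xi_th_t[\iota^*]-\frac\lambda2h_t[\iota^*]^2\Big)\le\frac{\mathbb Ec(\iota^*)}\lambda.\tag{A.2}$$

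To see this, let $Y_\iota$ be $\lambda$ times the sum for a fixed index $\iota$. Since $\cosh z\le e^{z^2/2}$, we have $\mathbb Ee^{Y_\iota}\le1$. Jensen's inequality then gives
$$\mathbb E\big(Y_{\iota^*}-c(\iota^*)\big)\le\log\mathbb E\sum_\iota e^{Y_\iota-c(\iota)}\le0.$$

*Step 2: approximating $a$ from sampled steps.* Fix an integer $1\le k\le2^J$, and take $U$ and $\gamma$ from Lemma 4.1. Fix a selection $\pi(z)\in\partial U(z)\subseteq B^*$. By (4.2) and convexity,

$$U(z+d)\le U(z)+\langle\pi(z),d\rangle+\tfrac14\|d\|^2+4\gamma^2.\tag{A.3}$$

Let $\eta_1,\dots,\eta_N$ be uniform on $[0,1]$, independent of each other and of the signs. Call the time $t$ *sampled* if $\eta_t<k\|d_t\|^2/v$. This threshold is at most $1$. The number $\kappa$ of sampled times satisfies $\mathbb E\kappa=kW/v\le k$.

Start from $z=0$. At time $t$ set $Q_t=\pi(z)$. If $t$ is sampled, let $e=\langle a-Q_t,d_t\rangle/\|d_t\|$, let $r$ be an integer nearest to $e/\gamma$, and replace $z$ by $z+\gamma r\,d_t/\|d_t\|$. Denote the successive values of $e$ and $r$ by $e_1,\dots,e_\kappa$ and $r_1,\dots,r_\kappa$.

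By (4.1), the quantity $U(z)-\langle a,z\rangle$ is always nonnegative and is initially at most $2k\gamma^2$. By (A.3) and the bound $|\gamma r-e|\le\gamma/2$, an update increases it by at most
$$-\gamma re+\tfrac14\gamma^2r^2+4\gamma^2\le-\tfrac12e^2-\tfrac14\gamma^2r^2+\tfrac{33}8\gamma^2 .$$
Summing and taking expectations, we obtain

$$\mathbb E\sum_{l=1}^\kappa\Big(\tfrac12e_l^2+\tfrac14\gamma^2r_l^2\Big)\le\tfrac{49}8k\gamma^2.\tag{A.4}$$

The vectors $a$, $d_t$, and $Q_t$ are determined by the signs and by $\eta_1,\dots,\eta_{t-1}$. Given these, $t$ is sampled with probability $k\|d_t\|^2/v$. Therefore

$$\mathbb E\sum_t\langle a-Q_t,d_t\rangle^2=\frac vk\,\mathbb E\sum_le_l^2\le13\gamma^2v.\tag{A.5}$$

Give each finite integer string $\mathbf r=(r_1,\dots,r_\kappa)$ the cost $c(\mathbf r)=2+\kappa+\sum_lr_l^2$. Since $\sum_{r\in\mathbb Z}e^{-r^2}<2$, we have
$$\sum_{\mathbf r}\exp(-c(\mathbf r))\le\frac{\exp(-2)}{1-2\exp(-1)}<1.$$
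By (A.4), the string $\mathbf r^*$ actually produced satisfies

$$\mathbb Ec(\mathbf r^*)\le2+k+\tfrac{49}2k\le28k.\tag{A.6}$$

For a fixed string $\mathbf r$, let $Q_t[\mathbf r]$ be the process obtained by reading the integers from $\mathbf r$ instead of computing them from $a$, using zeros once $\mathbf r$ is exhausted. For fixed $\eta$ this process is predictable, and $Q_t=Q_t[\mathbf r^*]$. Below, (A.2) is always applied conditionally on $\eta$.

*Step 3: chaining.* Carry out Step 2 with $k=2^j$ for $j=0,\dots,J$. Denote the resulting processes by $Q^j_t$ and the constants by $\gamma_j=2^{-j/2}T_{2^j}$. Put $Q_t^{-1}=0$.

We have $\gamma_{j-1}^2\le2\gamma_j^2$ for $j\ge1$, and $\mathbb E\sum_t\langle a,d_t\rangle^2\le v=\gamma_0^2v$. So (A.5) gives
$$\mathbb E\sum_t\langle Q_t^j-Q_t^{j-1},d_t\rangle^2\le78\gamma_j^2v,\qquad j=0,\dots,J.$$
The process $Q^j-Q^{j-1}$ is specified by two strings, or by one if $j=0$. By (A.6), their total expected cost is at most $42\cdot2^j$. Hence (A.2) yields

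$$\mathbb E\sum_t\xi_t\langle Q_t^j-Q_t^{j-1},d_t\rangle\le\inf_{\lambda>0}\Big\{\frac{42\cdot2^j}\lambda+39\lambda\gamma_j^2v\Big\}\le81\,T_{2^j}\sqrt v.\tag{A.7}$$

*Step 4: the remainder.* If the pieces were affine, the index $i^*$ would specify $a$, and one more application of (A.2) would finish the proof. For nonlinear pieces we use a follow-the-regularized-leader argument, with $f_i^*$ as the regularizer.

Fix $\lambda>0$ and let $\phi(z)=z-\frac\lambda2z^2$. For a fixed index $i$ and a fixed string $\mathbf r$, define
$$\Phi_t(b)=\sum_{l=1}^t\phi\big(\xi_l\langle b-Q^J_l[\mathbf r],d_l\rangle\big)-f_i^*(b),\qquad b\in E^* .$$
This function is upper semicontinuous and $(1/L)$-strongly concave, and it equals $-\infty$ outside $B^*$. Let $b_t$ be the maximizer of $\Phi_{t-1}$, and put $h_t=\langle b_t-Q_t^J[\mathbf r],d_t\rangle$. For fixed $\eta$ the process $h_t$ is predictable, and $|h_t|\le2s$. For every $b$,
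$$\Phi_{t-1}(b)\le\max\Phi_{t-1}-\frac{\|b-b_t\|_*^2}{2L},$$
and, by the concavity of $\phi$,
$$\phi\big(\xi_t\langle b-Q_t^J[\mathbf r],d_t\rangle\big)\le\phi(\xi_th_t)+(1+2\lambda s)\|d_t\|\,\|b-b_t\|_* .$$
Add these inequalities, maximize over $b$, and sum over $t$. Since $\max\Phi_0=f_i(0)\le g(0)$, we get
$$\max\Phi_N\le g(0)+\sum_t\phi(\xi_th_t)+\frac L2(1+2\lambda s)^2\sum_t\|d_t\|^2 .$$

This holds on every path and for every pair $(i,\mathbf r)$. We use it for $i=i^*$ and for the string actually produced at level $J$, and we bound $\max\Phi_N$ from below by $\Phi_N(a)$. Give the pair $(i,\mathbf r)$ the cost $\log m+c(\mathbf r)$. Since $\log m\le2^{J+1}$, the expected cost of the chosen pair is at most $30\cdot2^J$. By (A.2) and (A.5),

$$\mathbb E\Big[\sum_t\xi_t\langle a-Q_t^J,d_t\rangle-f_{i^*}^*(a)\Big]\le g(0)+\frac{30\cdot2^J}\lambda+\frac{13}2\lambda\gamma_J^2v+(1+2\lambda s)^2\frac{LW}2.\tag{A.8}$$

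Choose $\lambda=2^{J+1}/(T_{2^J}\sqrt v)$. The two middle terms then add up to $28\,T_{2^J}\sqrt v$, and $2\lambda s\le2^{J+2}s/\sqrt v$. Finally, add (A.8) to the inequalities (A.7) for $j=0,\dots,J$. By (A.1), the left-hand sides sum to $\mathbb Eg(Z)$, and the proposition follows. □
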